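# Exact Cluster Recovery via Semidefinite Programming with Unknown Parameters: The Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming (SDP) reaches the exact recovery threshold of the planted partition model, even against a monotone adversary, if it is given either the cluster sizes or the edge probabilities. We determine what is possible when neither is given.

1. For every compact family of models with logarithmic degrees, in which the number of clusters, their sizes, the outliers and the edge probabilities may all be unknown, we find the sharp condition for one robust estimator to succeed on the whole family.
2. For a known number of linear-size clusters and arbitrary unknown densities, the threshold is governed by the *harmonic* mean of the two smallest cluster sizes. With known parameters it is governed by their arithmetic mean.
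3. For two clusters in a dense graph, the smaller of size $K=o(n)$, the required signal-to-noise ratio grows by a factor of order $n/K$. We find the sharp constant, which has a phase transition at $K=n^{9/25}$.

Each threshold is attained in polynomial time by solving a list of SDPs and comparing their solutions in pairs.

## 1 Introduction

A *cluster structure* $\pi$ divides $n$ vertices into clusters $C_1,\dots,C_r$ and a possibly empty set $C_0$ of outliers. We call $C_0,\dots,C_r$ the *classes* and write $\mathbf n=(n_0,\dots,n_r)$ for their sizes. In the planted partition model with parameter $\theta=(p,q,\mathbf n)$, edges appear independently, with probability $p$ inside a cluster and $q<p$ elsewhere.

A *monotone adversary* [7, 8] sees the graph and $\pi$. It may add edges inside clusters and delete any other edges. The goal is to recover $\pi$ from the modified graph, up to renaming the clusters.

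Hajek, Wu and Xu [11] showed that SDP attains the sharp threshold for two unequal clusters of known sizes. For unknown sizes they introduced a penalty depending on $p$ and $q$, and in the absence of an adversary they estimated it from the degrees. They also sought a procedure that needs no detailed knowledge of a general cluster structure. Since robustness is a main reason to use SDP, it is natural to ask whether one estimator can be optimal, robust and adaptive at once.

The *risk* of an estimator on a family $\Theta_n$ is its largest error probability over $\theta\in\Theta_n$, structures with the prescribed sizes, and adversaries. The family is *recoverable* if some estimator has risk tending to zero. We find the sharp condition for recoverability in three settings.

- **General cluster structure (Section 2).** There are exactly two obstructions, and each involves only two members of the family. Either one structure can hide inside the other, or a single vertex can belong to different classes under the two models.
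- **A known number of clusters (Section 3).** For two clusters with proportions $\rho$ and $1-\rho$, adapting to all densities costs exactly a factor $1/(4\rho(1-\rho))$. The full cost is incurred even when the sizes are known to within one vertex.
- **One small cluster (Section 4).** The cost becomes polynomial in $n$, and a third obstruction appears.

**Closest earlier work.** Perry and Wein [16] proved that, without outliers, SDP robustly attains the threshold of Abbe and Sandon [2] when $r$ is known together with either the sizes or $(p,q)$. They also showed that robust recovery is impossible when all parameters are unknown. The nesting obstruction below is theirs, and our dual certificate adapts theirs to outliers and general densities. Without an adversary, unknown parameters do not change the threshold [3]. To our knowledge, the other two obstructions and the thresholds for families of models are new.

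**Further literature.** The threshold for two equal clusters is due to [1, 15], and SDP attains it [10]. A logarithmic number of clusters is treated in [9]. A monotone adversary shifts the *weak* recovery threshold even when the parameters are known [14]. Robust misclassification rates are studied in [13]. Selecting an estimate by pairwise tests is a classical idea; see [6].

**Notation.** Let $A$ be the observed adjacency matrix and $\mathbf J$ the all-one matrix. Let $\xi_k$ be the indicator of $C_k$ and $Z^*=\sum_{k\ge1}\xi_k\xi_k^\top$. For a matrix $M$, put $M(X,Y)=\sum_{i\in X,j\in Y}M_{ij}$, and let $\operatorname{dens}(X,Y)=A(X,Y)/(|X||Y|)$.

Let $d(x\|p)$ be the binary relative entropy, and put
$$d_-(x\|p)=d(x\|p)\mathbf 1_{\{x<p\}},\qquad d_+(x\|p)=d(x\|p)\mathbf 1_{\{x>p\}}.$$
We measure the signal by
$$\Delta=\phi(p)-\phi(q),\qquad \phi(x)=\arcsin\sqrt x .$$
If $p=a\log n/n$ and $q=b\log n/n$, then $n\Delta^2\sim(\sqrt a-\sqrt b)^2\log n$. "With high probability" means with probability $1-n^{-\Omega(1)}$.

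## 2 General cluster structure

### 2.1 The threshold of a family

A *limit model* is a triple $(a,b,\rho)$, where $a>b>0$ and $\rho=(\rho_0,\dots,\rho_r)$ is a probability vector with $\rho_1,\dots,\rho_r>0$. Let $\Theta$ be a finite union of compact sets of limit models. On each of these sets, $r$ is constant and $\rho_0$ is either always zero or always positive. We take $\Theta$ to be closed under renaming clusters.

Let $\Theta_n$ consist of the parameters $(a\log n/n,\ b\log n/n,\ \mathbf n)$ with $(a,b,\rho)\in\Theta$ and $|n_k-\rho_kn|\le\sqrt n$. We require $n_0=0$ when $\rho_0=0$.

Put $\hat\rho_k=\rho_k\mathbf 1_{\{k\ge1\}}$ and
$$F_t(x,y)=\big(tx+(1-t)y-x^ty^{1-t}\big)\mathbf 1_{\{x>y\}}.$$
Define
$$D(\Theta)=\inf\ \max_{t\in[0,1]}\big[\hat\rho_kF_t(a,b')+\hat\rho_lF_{1-t}(a',b)\big]. \tag{1}$$
The infimum is over $(a,b,\rho),(a',b',\rho)\in\Theta$ and $k\ne l$ with $\rho_k,\rho_l>0$.

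Two limit models $(a,b,\rho)$ and $(a',b',\rho')$ form a *nested pair* if all of the following hold:

- $a\le b'$;
- $\rho'$ is not a renaming of $\rho$;
- some map $f$ from the clusters of $\rho'$ to those of $\rho$ satisfies $\sum_{f(l)=k}\rho'_l\le\rho_k$ for every $k\ge1$.

**Theorem 1.** *If $D(\Theta)>1$ and $\Theta$ has no nested pair, then a polynomial-time estimator has risk $n^{-\Omega(1)}$ on $\Theta_n$.*

**Theorem 2.** *If $D(\Theta)<1$ or $\Theta$ has a nested pair, then every estimator has risk at least $1/2-o(1)$ on $\Theta_n$.*

For a single model, (1) is the Chernoff–Hellinger divergence of [2]. For two clusters it is the threshold function $\eta(\rho,a,b)$ of [11]. For a family, (1) compares the inner density of one model with the outer density of *another*. This causes a loss even when the uncertainty is arbitrarily small.

**Corollary 1.** *Fix unequal proportions for two clusters without outliers, and $a>b>0$ with $\eta(\rho,a,b)=1$. Every neighborhood of $(a,b)$ contains two points, each with $\eta>1$, that together form an unrecoverable family.*

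The proof is in Appendix A.

### 2.2 The estimator

Suppose a vertex of class $k$ has edge density $x$ to its own class and $y$ to class $l\ne k$. Its *cost* under $\theta$ is
$$\Lambda^\theta_{kl}(x,y)=n_k\,d_-(x\|p)\mathbf 1_{\{k\ge1\}}+n_l\,d_+(y\|q)\mathbf 1_{\{l\ge1\}} .$$
An adversary can only lower this cost.

The estimator uses a list $\mathcal T$ of polynomially many parameters, closed under renaming, and two small constants $\epsilon,\delta$. Put $\delta_n=(\log n)^{-1/8}$.

**Step 1: candidates.** For each $\theta\in\mathcal T$, let
$$\alpha=\log\frac{p(1-q)}{q(1-p)},\qquad \lambda=\frac1\alpha\log\frac{1-q}{1-p},$$
and solve
$$\max_Z\ \langle A-\lambda\mathbf J,Z\rangle\quad\text{s.t.}\quad Z\succeq \tfrac1r zz^\top,\quad z=\operatorname{diag}(Z)\le\mathbf 1,\quad Z\ge0 . \tag{2}$$
This is an SDP by the Schur complement formula. If $n_0=0$, impose $z=\mathbf 1$, which gives the program of [16]. Round the entries of the solution. If the result is the matrix of a structure $\pi$ with sizes $\mathbf n$, record the *candidate* $(\pi,\theta)$.

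**Step 2: pairwise tests.** The *cells* of two different structures $\pi,\pi'$ are the sets $C_k\cap C'_l$. The structures are *close* if they have equally many clusters and, after renaming, the cells with $k\ne l$ contain at most $\delta n$ vertices in total.

A candidate $(\pi,\theta)$ *passes against* $\pi'$ if both of the following hold.

- **(T1)** Let $X,Y$ be any cells, possibly equal, with at least $\delta_nn$ vertices each. If they lie in one cluster of $\pi$, then $\operatorname{dens}(X,Y)\ge p-\delta_n(p-q)$. Otherwise $\operatorname{dens}(X,Y)\le q+\delta_n(p-q)$.
- **(T2)** If the structures are close, then every cell $X=C_k\cap C_l'$ of maximum size among those with $k\ne l$ satisfies
$$\Lambda^\theta_{kl}\big(\operatorname{dens}(X,C_k\cap C_k'),\ \operatorname{dens}(X,C_l\cap C_l')\big)\le(1+\epsilon)\log n .$$

**Step 3: output.** Return a candidate that passes against every other recorded structure, if there is one.

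Test (T2) ignores edges between disputed vertices. This matters because the adversary can turn a set of misplaced vertices into a clique.

## 3 A known number of clusters at any density

In this section $r\ge2$ is fixed and there are no outliers. The probabilities $0\le q<p\le1$ are unknown and may depend on $n$ in any way. Let $n_1\le n_2$ be the two smallest sizes, and put
$$H=\frac{2n_1n_2}{n_1+n_2}.$$

**Theorem 3.** *Fix $\beta,\varepsilon>0$. A polynomial-time estimator depending only on $r,\beta,\varepsilon$ has risk $n^{-\Omega(1)}$ on the family of all parameters with*
$$n_1\ge\beta n,\qquad H\Delta^2\ge(1+\varepsilon)\log n .$$

**Theorem 4.** *Fix positive proportions $\rho_1,\dots,\rho_r$ and $\varepsilon\in(0,1)$. There are two parameters with $H\Delta^2\ge(1-\varepsilon)\log n$ on which every estimator has risk at least $1/2-o(1)$. Their edge probabilities are of order $\log n/n$. Their size vectors equal $\rho n+O(1)$ and differ by moving one vertex.*

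**Remark 1.** For a single model, taking $t=1/2$ in (1) shows that $\frac{n_1+n_2}2\Delta^2\ge(1+\varepsilon)\log n$ suffices. This is sharp as $a/b\to1$. So adapting to all densities costs exactly the ratio of the arithmetic mean to the harmonic mean. For two clusters holding 10% and 90% of the vertices, the ratio is $25/9$.

**Remark 2.** With outliers, no lower bound on $(\sqrt a-\sqrt b)^2$ permits adaptation to all densities. Taking $b'\ge a$ and $l=0$ makes (1) vanish.

## 4 Two clusters, one of them small

Now there are two clusters, of sizes $K$ and $n-K$, and no outliers. Fix $\beta\in(0,1/2)$. A parameter is *admissible* if $p,q\in[\beta,1-\beta]$ and $\log^2n\le K\le n/\log n$. Here $H\sim2K$. Define
$$\kappa(K)=\max\Big\{\tfrac14\big(\sqrt{\log n}+\sqrt{\log K}\big)^2,\ \log\frac nK\Big\}.$$

**Theorem 5.** *For every $\varepsilon>0$, a polynomial-time estimator has risk $n^{-\Omega(1)}$ on the admissible parameters with $2K\Delta^2\ge(1+\varepsilon)\kappa(K)$.*

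The converse holds near every size.

**Theorem 6.** *Let $\varepsilon\in(0,1)$ and $\log^2n\le K_n\le n/\log n-1$. Every estimator has risk at least $1/2-o(1)$ on the admissible parameters with*
$$2K\Delta^2\ge(1-\varepsilon)\kappa(K),\qquad K\in\{K_n,\ K_n+1,\ K_n\lceil\log n\rceil\}.$$

If $(p,q)$ is known, the proof of Theorem 5 shows that $n\Delta^2\ge C\log n$ suffices for every $K$, with $C$ a constant. Adaptivity therefore costs a factor of order $n/K$.

The two terms of $\kappa$ are equal at $K=n^{9/25}$. Above this size the obstruction is a single vertex. Below it, the adversary can present the small cluster and many atypical outside vertices as one much larger cluster.

## 5 Conclusions

In the planted partition model, neither a monotone adversary nor ignorance of the parameters changes the exact recovery threshold by itself. Together they do, by a factor that is unbounded as the clusters become unbalanced. In all three settings the loss is purely statistical, since SDP followed by pairwise tests matches the converse.

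The results assume a bounded number of clusters, and Section 4 assumes a dense graph. Our single-vertex and small-cluster converses use an adversary that sees the graph. We do not know the threshold when the adversary must fix heterogeneous edge probabilities in advance.

## 6 Proofs

Let $A^\circ$ be the adjacency matrix before the adversary acts. For convenience, give it independent Bernoulli diagonal entries so that $\mathbb EA^\circ=q\mathbf J+(p-q)Z^*$. Put $N=A^\circ-\mathbb EA^\circ$. We use four standard facts.

- **(F1)** If $q\le\tilde q<\tilde p\le p$, a randomized adversary can turn the model with $(\tilde p,\tilde q)$ into the model with $(p,q)$. So it suffices to treat the weaker parameter.
- **(F2)** For $W\sim\mathrm{Binom}(m,p)$, the Chernoff bound says that each of $m\,d_\pm(W/m\|p)$ is stochastically dominated by a standard exponential variable.
- **(F3)** $|x-p|\le\sqrt{2p(1-p)\,d(x\|p)}+d(x\|p)$.
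- **(F4)** Let a symmetric $n\times n$ matrix have independent centered entries bounded by one, with row sums of variances at most $v$. Its norm is $O(\sqrt v+\sqrt{\log n})$ with high probability [5].

### 6.1 Proofs for Section 2: General cluster structure

Put $u=\sqrt{\log n/n}$. For a fixed $c>0$, call $\theta$ *regular* if every nonempty class has at least $cn$ vertices and
$$\phi(q)\ge cu,\qquad \phi(p)\le\phi(1)-cu,\qquad cu\le\Delta\le u/c .$$
Implied constants may depend on $c$. Write $\sigma^2=p(1-p)$ and $\mu=n(p-q)$.

For a regular parameter, $\sigma=\Omega(u)$ and $x(1-x)\asymp\sigma^2$ on $[q,p]$. Also $\alpha(p-\lambda)=d(p\|q)$ and $\alpha(\lambda-q)=d(q\|p)$. Together with (F4), these give, with high probability,
$$p-\lambda\asymp\lambda-q\asymp p-q\asymp\sigma u,\qquad \alpha\mu\asymp\log n,\qquad \|N\|=O(\sigma\sqrt n)=o(\mu). \tag{3}$$

For parameters with equally many clusters, define
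$$D_{kl}(\theta,\theta')=\min_{x,y\in[0,1]}\max\big\{\Lambda^\theta_{kl}(x,y),\ \Lambda^{\theta'}_{lk}(y,x)\big\}.$$
The costs are convex, so the minimax theorem gives
$$D_{kl}(\theta,\theta')=\max_{t\in[0,1]}\min_{x,y}\big[t\Lambda^\theta_{kl}(x,y)+(1-t)\Lambda^{\theta'}_{lk}(y,x)\big]. \tag{4}$$
For $p>q'$ we have
$$\min_x\big[t\,d_-(x\|p)+(1-t)\,d_+(x\|q')\big]=-\log\big(p^tq'^{\,1-t}+(1-p)^t(1-q')^{1-t}\big), \tag{5}$$
and for $p\le q'$ the minimum is zero. Hence, when two parameters converge to limit models with the same $\rho$, the ratio $D_{kl}/\log n$ converges to the maximum in (1).

**Lemma 1.** *Let $\theta$ be regular and $w\in\{p,q\}$. If $d(x\|w)=O(u^2)$ and $|x'-x|\le\zeta\sigma u$ with $\zeta\le1$, then*
$$d(x'\|w)\le d(x\|w)+O(\sqrt\zeta\,u^2).$$

*Proof.* By (F3), every $y$ between $x$ and $x'$ has $|y-w|=O(\sigma u)$. The inequality $|\log R|\le|R^{1/2}-R^{-1/2}|$ gives
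$$|\partial_y d(y\|w)|\le\frac{|y-w|}{\sqrt{w(1-w)\,y(1-y)}}=O(u)\,\phi'(y).$$
It remains to bound $|\phi(x')-\phi(x)|$. If $\sigma/u$ exceeds a large constant, then $y(1-y)\asymp\sigma^2$ and this difference is $O(\zeta u)$. Otherwise it is $O(|x'-x|^{1/2})=O(\sqrt\zeta\,u)$. ∎

**Lemma 2.** *Let the true parameter $\theta$ be regular, with $D_{kl}(\theta,\theta)\ge(1+\epsilon)\log n$ for all nonempty classes $k\ne l$. With high probability, $Z^*$ is the unique solution of (2) for every adversary.*

*Proof.* Feasible matrices have entries in $[0,1]$. An adversary can therefore only increase $\langle A,Z^*-Z\rangle$, and we may assume it does nothing. Then $E=A-\mathbb EA^\circ$ has norm at most $\|N\|+1=o(\mu)$.

*Margins.* Put $g_l(i)=A(i,C_l)-\lambda n_l$ for $l\ge1$, and $g_0(i)=0$. Define $g_l^\circ$ in the same way from $A^\circ$, so that $|g_l-g_l^\circ|\le1$. For $i\in C_k$, equations (4) and (5) give a $t\in[0,1]$ with
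$$\mathbb E\exp\big(-(1-t)\alpha\,[g^\circ_k(i)-g^\circ_l(i)]\big)=e^{-D_{kl}(\theta,\theta)} .$$
By Markov's inequality, (3) and a union bound, with high probability
$$g_k(i)-g_l(i)\ge2c_1\mu\quad\text{for all }i\in C_k\text{ and all nonempty classes }l\ne k. \tag{6}$$
Here $c_1>0$ is a constant, which we may decrease.

*The certificate.* Choose a constant $c_0>0$ much smaller than $c_1$, and put $\Gamma=c_0\mu n$. For $i\in C_k$ with $k\ge1$, consider the conditions
$$\gamma_i\ge-g_k(i)+c_1\mu,\qquad \gamma_i\le-g_l(i)-c_1\mu\ \ (l\notin\{0,k\}),\qquad \gamma_i\le g_k(i)-c_1\mu .$$
The last is imposed only when there are outliers. By (6) they define a nonempty interval $J_i$.

If each $g_l$ is replaced by $\mathbb Eg_l^\circ$, this interval contains $[0,c_1\mu]$, by (3). So projecting any $s\in[0,c_1\mu]$ onto $J_i$ moves it by at most $\sum_l|E(i,C_l)|$. The sum of the squares of these bounds is $O(n\|E\|^2)=o(n\mu^2)$.

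By continuity, there is $s_k=\Gamma/n_k+o(\mu)$ whose projections $\gamma_i$ satisfy
$$\sum_{i\in C_k}\gamma_i=\Gamma,\qquad \sum_{i\in C_k}(\gamma_i-\Gamma/n_k)^2=o(n\mu^2). \tag{7}$$
For outliers put $\gamma_i=c_0\mu$.

For every $k\ge0$ and $i\in C_k$, define
$$w_i=\gamma_i+g_k(i)\ge c_0\mu,\qquad b_l(i)=-g_l(i)-\gamma_i\ge c_1\mu\quad(l\notin\{0,k\}).$$
For distinct clusters $k,l$, the sum
$$T_{kl}=\sum_{i\in C_k}b_l(i)=\lambda n_kn_l-A(C_k,C_l)-\Gamma$$
is symmetric in $k,l$ and is $\Omega(n\mu)$.

Define a symmetric matrix $B\ge0$ as follows. For $i\in C_k$ and $j\in C_l$ in distinct clusters, let $B_{ij}=b_l(i)b_k(j)/T_{kl}$. For $i\in C_0$ and $j\in C_l$ with $l\ge1$, let $B_{ij}=b_l(i)/n_l$. Entries within a class are zero. Then
$$S=\operatorname{diag}(w)-B-A+\lambda\mathbf J\qquad\text{satisfies}\qquad S\xi_l=\gamma\quad(l\ge1).$$

*Positivity.* Write $x=\sum_{l\ge1}h_l\xi_l+v$ with $v\perp\xi_1,\dots,\xi_r$. Put $h=\sum_lh_l$ and $v_0=\langle\xi_0,v\rangle$. Then
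$$x^\top Sx=h^2\Gamma+2h\langle\gamma,v\rangle+v^\top Sv .$$
By (7), $\langle\gamma,v\rangle=c_0\mu v_0+o(\mu\sqrt n)\|v\|$.

On each cluster, $b_l$ is within $o(\mu\sqrt n)$ of a constant vector in Euclidean norm. The outlier blocks of $B$ contribute nothing to $v^\top Bv$. Hence $v^\top Bv=o(\mu)\|v\|^2$, and
$$v^\top Sv\ge(c_0-o(1))\mu\|v\|^2+(\lambda-q)v_0^2 .$$
For small $c_0$, we have $2c_0\mu|hv_0|\le h^2\Gamma/2+(\lambda-q)v_0^2$. Thus $S\succeq0$, and its kernel is $\{h=0,\ v=0\}$.

*Optimality.* Let $Z$ be feasible, $Y=Z-zz^\top/r$ and $z^*=\operatorname{diag}(Z^*)$. Since $Sz^*=r\gamma$ and $\langle S,Z^*\rangle=\langle\gamma,z^*\rangle$,
$$\langle A-\lambda\mathbf J,Z^*-Z\rangle=\langle w-2\gamma,z^*-z\rangle+\langle B,Z\rangle+\langle S,Y\rangle+\tfrac1r(z-z^*)^\top S(z-z^*).$$
Without outliers, $z=z^*$. With outliers, $w_i-2\gamma_i$ is positive on clusters and negative on $C_0$. So every term is nonnegative.

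If all terms vanish, then $z=z^*$, the matrix $Z$ vanishes between clusters, and $Y$ is constant on each cluster block. This forces $Z=Z^*$. ∎

The same identity shows that solving (2) to inverse polynomial accuracy suffices for the rounding in Step 1.

**Lemma 3.** *Let the true parameter $\theta$ be regular, and let $\delta$ be small in terms of $c$ and $\epsilon$. With high probability, for every adversary, the true pair $(\pi,\theta)$ passes against every other structure.*

*Proof.* The adversary can only help in both tests. For cells with at least $\delta_nn$ vertices, the unmodified density differs from $p$ or $q$ by at most
$$\frac{\|N\|+1}{\delta_nn}=o\big(\delta_n(p-q)\big).$$
This proves (T1).

By (F2), the cost of a given vertex in $A^\circ$ exceeds $t$ with probability at most $(1+t)e^{-t}$. So with high probability all these costs are at most $(1+\epsilon/2)\log n$. By convexity, every nonempty $X\subseteq C_k$ then satisfies
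$$\Lambda^\theta_{kl}(x,y)\le(1+\epsilon/2)\log n,\qquad x=\frac{A^\circ(X,C_k)}{|X|n_k},\quad y=\frac{A^\circ(X,C_l)}{|X|n_l}.$$

Let $X$ be as in (T2), with $k\ge1$. The set $W=C_k\setminus C_k'$ has at most $\min\{r|X|,\delta n\}$ vertices. Hence $|N(X,W)|\le\sqrt r\,|X|\,\|N\|$, and
$$\operatorname{dens}(X,C_k\cap C_k')\ge p+\frac{n_k}{n_k-|W|}(x-p)-o(\sigma u)\ge\min\{x,p\}-O(\delta\sigma u).$$
The last step uses (F3). In the same way, for $l\ge1$,
$$\operatorname{dens}(X,C_l\cap C_l')\le\max\{y,q\}+O(\delta\sigma u).$$
By Lemma 1, the cost in (T2) is at most $(1+\epsilon/2+O(\sqrt\delta))\log n$. ∎

**Lemma 4.** *Suppose two candidates with regular parameters and different structures pass against each other. For large $n$, one of the following holds.*

1. *They are close, and $D_{kl}(\theta,\theta')\le(1+\epsilon)\log n$ for some nonempty classes $k\ne l$.*
2. *They are not close. After possibly exchanging them, each cluster of $\pi'$ has all but $o(n)$ of its vertices in one cluster of $\pi$, and*
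$$p-q'\le\delta_n(p-q+p'-q'). \tag{8}$$

*Proof.* If they are close, both apply (T2) to the same cell and the same two densities. This gives the first case.

Otherwise consider the cells used in (T1), which cover all but $o(n)$ vertices. Say that a structure *joins* two such cells, possibly equal, if they lie in one of its clusters.

A pair joined by $\pi$ but not by $\pi'$ gives (8). A pair joined by $\pi'$ but not by $\pi$ gives (8) with the candidates exchanged. Both cannot occur, since adding the two inequalities gives $1\le2\delta_n$. At least one occurs, because the structures are not close. So, after possibly exchanging them, (8) holds and every pair joined by $\pi'$ is joined by $\pi$. ∎

**Proof of Theorem 1.** We compare limit models only when they have the same number of clusters and the same outlier status. By compactness there is $\epsilon>0$ with the following property for large $n$. Any two parameters whose rescaled values lie within $\epsilon$ of $\Theta$, and whose sizes differ by at most $\epsilon n$, satisfy $D_{kl}\ge(1+2\epsilon)\log n$ for all nonempty classes $k\ne l$. These parameters are regular with a common $c$. Choose $\delta\le\epsilon$ as in Lemma 3.

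For a small $\zeta\le\epsilon/4$, choose finitely many limit models within $\zeta$ of $\Theta$. Choose them so that each $(a,b,\rho)\in\Theta$ is within $\zeta$ of one of them, $(a^*,b^*,\rho^*)$, with $a^*\le a$ and $b^*\ge b$. Let $\mathcal T$ contain their edge probabilities together with all size vectors within $2\zeta n$ of $\rho^*n$. By (F1) we may assume that the true parameter lies in $\mathcal T$.

By Lemmas 2 and 3, the truth is recorded and passes against everything. A wrong output would pass against the truth, so Lemma 4 would apply. Its first case contradicts the choice of $\epsilon$.

Suppose its second case were possible along a sequence with $\zeta\to0$ and $n\to\infty$. Pass to a subsequence on which the rescaled parameters and cell sizes converge. The limit consists of two members of $\Theta$ with $a\le b'$, in which each cluster of the second lies inside a cluster of the first.

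If $\rho'$ were a renaming of $\rho$, the total cluster masses and the numbers of clusters would agree. The inclusions would then form a bijection between equal clusters, and the structures would eventually be close. So the limit is a nested pair, a contradiction. A sufficiently small fixed $\zeta$ therefore excludes the second case. ∎

Each converse below constructs one random graph with two different, uniformly placed structures. Under either model, an adversary produces the joint law of the graph and the corresponding structure, up to $o(1)$ in total variation. The two error probabilities of any estimator then sum to at least $1-o(1)$.

**Lemma 5.** *Let $m_0,\dots,m_r$ sum to $n-1$. Let $\theta$ and $\theta'$ have these sizes, with one more vertex in class $k$ and class $l\neq k$, respectively. Assume $m_kp(1-p)\ge1$ and $m_lp'(1-p')\ge1$. Suppose that integers $s,t$ satisfy*
$$m_k\,\mathbb P\{\mathrm{Binom}(m_k,p)\le s\}\,\mathbb P\{\mathrm{Binom}(m_l,q)\ge t\}\to\infty,$$
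$$m_l\,\mathbb P\{\mathrm{Binom}(m_l,p')\le t\}\,\mathbb P\{\mathrm{Binom}(m_k,q')\ge s\}\to\infty,$$
*where probabilities involving $m_0$ are omitted. Then every estimator has risk at least $1/2-o(1)$ on $\{\theta,\theta'\}$.*

*Proof.* Under $\theta$, let $E_i$ be the event that $i\in C_k$ has at most $s$ neighbors in $C_k$ and at least $t$ in $C_l$. Omit any condition on neighbors in $C_0$. The expected number of these events tends to infinity. If $k=0$, they are independent.

If $k\ge1$, then $E_i$ and $E_j$ are independent given $A^\circ_{ij}$. With $\tilde p=\mathbb P\{A^\circ_{ij}=1\mid E_i\}$, this gives
$$\frac{\mathbb P(E_i\cap E_j)}{\mathbb P(E_i)^2}=1+\frac{(\tilde p-p)^2}{p(1-p)} .$$
Superadditivity of relative entropy gives $m_k\,d(\tilde p\|p)\le-\log\mathbb P(E_i)\le\log m_k$. By (F3), the ratio above tends to one. So some $E_i$ occurs with probability tending to one.

The adversary picks such a vertex $v$ uniformly. It adds and deletes edges uniformly until $v$ has exactly $s$ neighbors in $C_k$ and $t$ in $C_l$, with none among the outliers or in other clusters. On the remaining vertices it makes every cluster a clique and deletes all other edges.

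Under $\theta'$, the same argument produces a graph with the same law, with $v$ now in class $l$. ∎

**Proof of Theorem 2.** Suppose $D(\Theta)<1$. Put $I(a,x)=a-x\log(ea/x)$, and define its one-sided versions $I_\pm$ as for $d_\pm$. By the minimax theorem, there are two members of $\Theta$ with the same $\rho$, classes $k\ne l$, and $x,y>0$ such that
$$\hat\rho_kI_-(a,x)+\hat\rho_lI_+(b,y)<1,\qquad \hat\rho_lI_-(a',y)+\hat\rho_kI_+(b',x)<1 .$$
For $m=\varrho n+O(1)$, the lower and upper tails of $\mathrm{Binom}(m,a\log n/n)$ at $\varrho x\log n+O(1)$ equal $n^{-\varrho I_\mp(a,x)+o(1)}$ [11, Lemma 1]. So Lemma 5 applies with $s=\lfloor\rho_kx\log n\rfloor$ and $t=\lfloor\rho_ly\log n\rfloor$.

Now suppose there is a nested pair. Choose uniformly placed structures $\pi\ne\pi'$ of permitted sizes, with each cluster of $\pi'$ inside a cluster of $\pi$. Make the clusters of $\pi'$ cliques. Join the other pairs inside clusters of $\pi$ independently with probability $p$, and include no further edges.

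Under the first model, the adversary produces this graph by sampling $\pi'$ and then adding and deleting edges. Under the second, it samples $\pi$ and also thins the relevant edges from density $q'$ to $p\le q'$. ∎

### 6.2 Proofs for Section 3: A known number of clusters

**Proof of Theorem 3.** For each permitted size vector, let $\mathcal T$ contain the pairs $(p,q)$ for which
$$H\Delta^2=(1+\varepsilon/2)\log n,\qquad \phi(q)\in\{cu,2cu,\dots\},\qquad \phi(p)\le\phi(1)-cu .$$
For small $c$, these parameters are regular, and every parameter in the theorem can be weakened to one of them. By (F1), assume that the truth lies in $\mathcal T$.

At $t=1/2$, the right side of (5) is $-\log\cos(\phi(p)-\phi(q'))$, which is at least $(\phi(p)-\phi(q'))^2/2$. Put
$$v=\phi(p)-\phi(q'),\qquad v'=\phi(p')-\phi(q),\qquad\text{so that}\qquad v+v'=\Delta+\Delta'.$$
If the sizes of $\theta,\theta'\in\mathcal T$ differ by at most $\delta n$, then (4) and the Cauchy–Schwarz inequality give
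$$
\begin{aligned}
D_{kl}(\theta,\theta')&\ge\frac{1-O(\delta)}2\big(n_k(v_+)^2+n_l(v'_+)^2\big)\\
&\ge\frac{1-O(\delta)}2\cdot\frac{n_kn_l}{n_k+n_l}(\Delta+\Delta')^2\\
&\ge(1-O(\delta))(1+\varepsilon/2)\log n .
\end{aligned}
$$
Take $\epsilon=\varepsilon/4$ and $\delta$ small. Then Lemmas 2 and 3 apply, and the first case of Lemma 4 is impossible.

In its second case, the clusters of $\pi'$ cover all vertices, so each of the $r$ clusters of $\pi$ nearly contains at least one of them. It therefore nearly contains exactly one. The structures are then close, a contradiction. ∎

**Proof of Theorem 4.** Let $\rho_1,\rho_2$ be the two smallest proportions. Define $h=2\rho_1\rho_2/(\rho_1+\rho_2)$, and choose $\Delta_0>0$ with $h\Delta_0^2=1-\varepsilon/2$. Put
$$v=\frac{2\rho_2\Delta_0}{\rho_1+\rho_2},\qquad v'=2\Delta_0-v.$$
For a large constant $b$, define $a,b',a'$ by
$$\sqrt a=\sqrt b+\Delta_0,\qquad \sqrt{b'}=\sqrt a-v,\qquad \sqrt{a'}=\sqrt b+v' .$$
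Then $\sqrt{a'}-\sqrt{b'}=\Delta_0$, so both models have $H\Delta^2\sim(1-\varepsilon/2)\log n$.

As $b\to\infty$, uniformly in $t$,
$$\rho_1F_t(a,b')+\rho_2F_{1-t}(a',b)\to2t(1-t)(\rho_1v^2+\rho_2v'^2)\le h\Delta_0^2<1 .$$
The single-vertex construction in the proof of Theorem 2 now applies. ∎

### 6.3 Proofs for Section 4: One small cluster

For $w\in[\beta,1-\beta]$ and $x-w\to0$, we have
$$d(x\|w)=(2+o(1))(\phi(x)-\phi(w))^2. \tag{9}$$

**Proof of Theorem 5.** Let $\mathcal T$ consist of the admissible parameters with $2K\Delta^2=(1+\varepsilon/2)\kappa(K)$ and $\phi(q)\in n^{-1}\mathbb Z$. By (F1), assume that the truth lies in $\mathcal T$. Then $p-q\asymp\Delta\asymp\sqrt{\log n/K}$.

By (F4), Hoeffding's inequality and union bounds, with high probability
$$\|N\|=O(\sqrt n),\qquad |N(i,C_k)|=O(\sqrt{n\log n}),\qquad |N(X,Y)|=O\big(|X|\sqrt{|Y|\log n}\big). \tag{10}$$
These hold for all $i,k$ and all disjoint $X,Y$ with $|Y|\le|X|$.

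*Candidates.* Run Step 1 with $\lambda=(p+q)/2$. In the variable $2Z-\mathbf J$, program (2) is the penalized SDP of [11]. As before, we may assume that the adversary does nothing.

Let $s=\xi_1-\xi_2$, $w_i=s_i((A-\lambda\mathbf J)s)_i$ and $S=\operatorname{diag}(w)-A+\lambda\mathbf J$. Then $Ss=0$. Since $\mathbb EA^\circ-\lambda\mathbf J=\frac{p-q}2ss^\top$, every unit vector $x\perp s$ satisfies
$$x^\top Sx\ge\tfrac12n(p-q)-O(\sqrt{n\log n})>0 .$$
So $ss^\top$ is the unique solution, and the truth is recorded.

*Tests.* Represent a candidate by its small cluster $U$. Against another small cluster $U'$, put
$$X=U'\setminus U,\qquad Y=U\setminus U',\qquad I=U\cap U',\qquad R=[n]\setminus(U\cup U').$$
Write $\psi=\phi\circ\operatorname{dens}$. Take $\delta$ small and $\zeta=\delta^{1/3}$. Replace (T1) and (T2) by four tests.

- **(a)** If $X\ne\emptyset$, then $\psi(X,R)\ge\phi(p)-\zeta\Delta$.
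- **(b)** If $Y\ne\emptyset$ and $|Y|\ge\min\{\delta K,|X|\}$, then $\psi(Y,R)\le\phi(q)+\zeta\Delta$.
- **(c)** If $|Y|\le\min\{\delta K,|X|\}$, then $\psi(X,I)\le\phi(q)+\sqrt{\frac{\log(n/|X|)}{2K}}+\zeta\Delta$.
- **(d)** If $m=\min\{|Y|,|I|\}\ge1$, then $\psi(Y,I)\ge\phi(p)-\sqrt{\frac{\log(K/m)}{2(K-m)}}-\zeta\Delta$.

*The truth passes.* The adversary can only help in each test.

For (a), write $N(X,R)=N(X,U^c)-N(X,X)$. By (10), the error in the density is $O(\sqrt{\log n/n})=o(\Delta)$.

For (b), write $N(Y,R)=N(Y,U^c)-N(Y,X)$. The error in the density is
$$O\Big(\sqrt{\frac{\log n}n}+\sqrt{\frac{|X|}{n|Y|}}\Big)=o(\Delta).$$

For (c), (F2) and a union bound show that, with high probability, every nonempty $X\subseteq U^c$ satisfies
$$K\,d_+(\operatorname{dens}(X,U)\|q)\le\log(en/|X|)+\delta^2\log n .$$
By (9), this is (c) with $U$ in place of $I$ and an error $O(\delta\Delta)$. Removing $Y$ from $U$ adds $O(\sqrt\delta\,\Delta)$, by the last bound in (10).

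For (d), a union bound over the smaller of $Y$ and $I$ gives
$$(K-m)\,d_-(\operatorname{dens}(Y,I)\|p)\le\log(eK/m)+\delta^2\log n ,$$
and (9) applies again.

*Two different candidates cannot pass against each other.* Suppose they do, with $K\le K'$. Then $X\ne\emptyset$ and $|Y|\le|X|$. In the tests for $U'$, the roles of $X$ and $Y$ are exchanged.

Test (a) for $U$ and test (b) for $U'$ give $\phi(p)-\phi(q')\le\zeta(\Delta+\Delta')$. Therefore
$$\phi(p')-\phi(q)\ge(1-\zeta)(\Delta+\Delta'). \tag{11}$$
If $|Y|>\delta K$, test (b) for $U$ and test (a) for $U'$ contradict (11).

Otherwise, test (c) for $U$, test (d) for $U'$ and (11) give
$$(1-2\zeta)(\Delta+\Delta')\le\sqrt{\frac{\log(n/|X|)}{2K}}+\sqrt{\frac{\log(K'/m)}{2(K'-m)}},\qquad m=\min\{|X|,|I|\}. \tag{12}$$
There are two cases.

- **$|X|\le\delta K$.** Both $K'$ and $K'-m$ are $(1+O(\delta))K$. Put $L=(\sqrt{\log n}+\sqrt{\log K})/\sqrt{2K}$. The right side of (12) is at most $(1+O(\delta))L$. The first term of $\kappa$ gives $\Delta+\Delta'\ge(1-O(\delta))\sqrt{1+\varepsilon/2}\,L$.
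- **$|X|>\delta K$.** The second term of $\kappa$ bounds the first square root in (12) by $(1+o(1))\Delta/\sqrt{1+\varepsilon/2}$. Since $m\ge\delta K$ and $K'-m\ge K'/2$, the second square root is $O((\delta K)^{-1/2})=o(\Delta)$.

In both cases (12) fails for small $\delta$ and large $n$. ∎

**Proof of Theorem 6.** Write $K=K_n$. We use the standard moderate deviation estimate: when $x-w\to0$ and $m(x-w)^2\to\infty$, the tail of $\mathrm{Binom}(m,w)$ beyond $mx$ is $\exp(-(1+o(1))m\,d(x\|w))$. In both cases below, take $q=1/2$ and $q'=p$.

*Case 1: $K\ge n^{9/25}$.* Let the small clusters have sizes $K$ and $K+1$, and put
$$\Delta=\Delta'=(1-\varepsilon/4)\,\frac{\sqrt{\log n}+\sqrt{\log K}}{2\sqrt{2K}} .$$
Both parameters belong to the family. Choose an integer $t$ with
$$\phi(t/K)=\phi(q)+(1-\varepsilon/4)\sqrt{\frac{\log n}{2K}}+O(1/K).$$
By (9),
$$n\,\mathbb P\{\mathrm{Binom}(K,q)\ge t\}\to\infty,\qquad K\,\mathbb P\{\mathrm{Binom}(K,p')\le t\}\to\infty .$$
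Apply Lemma 5, with $k$ the large cluster and $s$ a median of $\mathrm{Binom}(n-K-1,p)$.

*Case 2: $K<n^{9/25}$.* Let $K'=K\lceil\log n\rceil$, and choose
$$2K\Delta^2=(1-\varepsilon)\log(n/K),\qquad 2K'\Delta'^2=2\log n .$$
Both parameters belong to the family, and $\Delta'=o(\Delta)$. Put $K_1=\lceil K/\log n\rceil$ and $K_0=K-K_1$. Choose an integer $t$ with
$$\phi(t/K_0)=\phi(q)+(1+\varepsilon/4)\Delta+O(1/K).$$

Split the vertices uniformly into sets $U_0,U_1,X,R$ of sizes $K_0$, $K_1$, $K'-K$ and $n-K'$. Let $U=U_0\cup U_1$. The common random graph is as follows.

- The sets $U$, $X$ and $R$ are cliques, and there are no edges between $U$ and $R$.
- Edges between $X$ and $R$ appear independently with probability $p=q'$.
- Edges between $X$ and $U_1$ appear independently with probability $p'$.
- Each vertex of $X$ independently has a uniform set of $t$ neighbors in $U_0$.

We produce it with small cluster $U\cup X$ under $\theta'$, and with small cluster $U$ under $\theta$.

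*Under $\theta'$.* Choose $U_0$ uniformly inside the small cluster. Each other vertex of that cluster has more than $t$ neighbors in $U_0$ with probability $n^{-\Omega(1)}$. By Markov's inequality, there are at most $K_1$ such vertices with probability tending to one.

Put these vertices in $U_1$, complete $U_1$ uniformly from the small cluster, and let $X$ be the rest of that cluster. Add uniform edges until each vertex of $X$ has $t$ neighbors in $U_0$. The edges from $X$ to $U_1$ and to $R$ have not been examined, so they have the required laws. Finally, fill the cliques and delete the edges between $U$ and $R$.

*Under $\theta$.* Split the small cluster uniformly into $U_0$ and $U_1$. Let $\ell$ be the likelihood ratio of $\mathrm{Bern}(p')^{\otimes K_1}$ to $\mathrm{Bern}(q)^{\otimes K_1}$, and put $M=\exp((\log n)^{2/3})$. Since $K_1\Delta^2=O(1)$, Hoeffding's inequality shows that $\ell>M$ has probability at most $n^{-2}$ under the first law.

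Consider each outside vertex with at least $t$ neighbors in $U_0$. Declare it *eligible* with probability $\min\{1,\ell/M\}$, where $\ell$ is evaluated on its edges to $U_1$. Vertices are eligible independently, with probability
$$(K/n)^{(1-\varepsilon)(1+\varepsilon/4)^2}\,n^{o(1)}\ge\frac Kn\,n^{\Omega(1)} .$$
So at least $K'$ vertices are eligible with probability tending to one.

Choose $X$ uniformly among them. Delete uniform edges until each vertex of $X$ has $t$ neighbors in $U_0$. By rejection sampling, the edges between $X$ and $U_1$ have the required law up to $K'n^{-2}$ in total variation. The edges between $X$ and $R$ have not been examined. Filling the cliques and deleting the edges between $U$ and $R$ completes the construction. ∎

## Appendix A. Behavior of the threshold near a single model

**Proof of Corollary 1.** For $\omega=(a,b)$ and $\omega'=(a',b')$, put
$$G(\omega,\omega')=\max_t\big[\rho_1F_t(a,b')+\rho_2F_{1-t}(a',b)\big].$$
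Then $\eta(\omega)=G(\omega,\omega)$. Near the diagonal the maximizer $t$ is interior and nondegenerate, so $G$ is smooth there.

At $\omega'=\omega$, let $x=a^tb^{1-t}$ and $y=ab/x$. The gradients of $G$ in its two arguments are
$$g=t\Big(\rho_1\big(1-\tfrac xa\big),\ \rho_2\big(1-\tfrac yb\big)\Big),\qquad g'=(1-t)\Big(\rho_2\big(1-\tfrac ya\big),\ \rho_1\big(1-\tfrac xb\big)\Big).$$
Their determinant is
$$t(1-t)\big(1-\tfrac xa\big)\big(1-\tfrac xb\big)\big(\rho_1^2-\rho_2^2\,y/x\big).$$
Since $b<x<a$, it vanishes only if $\rho_1^2x=\rho_2^2y$. In that case $\rho_1x-\rho_2y$ has the sign of $\rho_2-\rho_1$. But stationarity in $t$ gives
$$\rho_1x-\rho_2y=(\rho_1-\rho_2)\,\frac{a-b}{\log(a/b)},$$
which has the opposite sign. So $g$ and $g'$ are linearly independent.

Choose $v,v'$ with
$$\langle g,v\rangle=\langle g',v'\rangle=-1,\qquad \langle g',v\rangle=\langle g,v'\rangle=2 .$$
As $s\downarrow0$, both $\eta(\omega+sv)$ and $\eta(\omega+sv')$ equal $1+s+o(s)$. On the other hand, $G(\omega+sv,\omega+sv')=1-2s+o(s)$. Theorem 2 applies. ∎
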